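# THE EXACT RELAXATION RANGE OF PROJECTED SOR FOR DIAGONALLY DOMINANT VARIATIONAL INEQUALITIES WITH BOUNDED ASYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng (1993) proved that projected SOR (PSOR) converges for $0<\omega<2/(1+r)$, where $r<1$ bounds the spectral radius of the absolute Jacobi matrix. We determine, apart from its endpoint, the interval of $\omega$ on which PSOR converges globally for all such matrices with relative asymmetry at most $\delta\in(0,1)$ after row scaling. For fixed $\delta$, however small, the endpoint is $1+\Theta\big((1-r)\ln\frac1{1-r}\big)$ as $r\to1$. Thus Zeng's overrelaxation margin can be improved by a logarithmic factor and no more. Beyond the endpoint we construct five-point M-matrix problems on which PSOR cycles. For $r$ near 1 this happens even at values of $\omega$ for which linear SOR converges on every principal submatrix. For positive definite matrices, the same interval is exact for the two-grid method with sufficiently many sweeps.

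## §1. The Problem and the Algorithms

A discretized elliptic obstacle problem has the form

$$Ax\ge f,\qquad x\ge c,\qquad (x-c)^T(Ax-f)=0. \tag{1.1}$$

Write $A=D(I-B)$ and $B=(b_{ij})=L+U$. Here $D$ is the diagonal of $A$, assumed positive, and $L,U$ are strictly lower and upper triangular. If $\rho(|B|)<1$, then (1.1) has a unique solution $x^*$. One PSOR sweep is

$$x^{n+1}=\max\{c,\ (1-\omega)x^n+\omega(D^{-1}f+Lx^{n+1}+Ux^n)\}. \tag{1.2}$$

For the two-grid method (TWG) of Mandel [2] and Zeng [1], let $A$ be positive definite, that is, $x^TAx>0$ for $x\ne0$. Let $I_H^h=(p_{ik})\ge0$ have full column rank. A cycle consists of $\nu_1$ sweeps, a correction $x\mapsto x+I_H^hy$, and $\nu_2$ sweeps. The vector $y$ solves the problem of type (1.1) with data

$$A_H=(I_H^h)^TAI_H^h,\quad f_H=(I_H^h)^T(f-Ax),\quad c_{H,k}=\max\{c_i-x_i: p_{ik}>0\}. \tag{1.3}$$

Zeng [1, Theorems 2.2 and 3.1] showed that PSOR, and TWG with $\nu=\nu_1+\nu_2$ large, converge for diagonally dominant $A$ if $0<\omega<2/[1+\rho(|B|)]$. For PSOR this kind of bound goes back to Ahn [3]; see [4] for a recent survey. On fine grids it allows almost no overrelaxation. In contrast, Cryer [5] proved convergence for all $0<\omega<2$ when $A$ is symmetric positive definite. Discrete elliptic operators are often nearly symmetric, so we ask how much of this gap near symmetry can close.

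Fix $r,\delta\in(0,1)$. Let $\mathcal A(r,\delta)$ consist of the matrices of all orders with positive diagonal and $\rho(|B|)\le r$ for which there are weights $w_i>0$ with

$$|w_ia_{ij}-w_ja_{ji}|\le\delta\,|w_ia_{ij}+w_ja_{ji}|\qquad(i\ne j). \tag{1.4}$$

Both this class and PSOR are invariant under positive row scaling. For central differences of $-\Delta u+v\cdot\nabla u$ with cell Péclet number $h\|v\|_\infty/2\le\delta$, condition (1.4) holds with $w_i=1$.

Put $\alpha=\operatorname{artanh}\delta$. For $0\le t\le1$ define

$$F(t)=\sup_{s\ge0}\frac{\cosh(ts+(1-t)\alpha)}{\cosh s},\qquad G(t)=\sup_{s\ge0}\frac{\sinh(ts+(1-t)\alpha)}{\cosh s}.$$

These functions are convex and lower semicontinuous, and $F(1)=G(1)=1$. We shall prove that the exact threshold on $\mathcal A(r,\delta)$ is

$$\boxed{\ \omega^*=\frac2{1+r\gamma},\qquad \gamma=\min\{G(t):0\le t\le1,\ rF(t)\le1\}.\ } \tag{1.5}$$

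For linear systems, exact convergence domains over classes of H-matrices are known; see Neumaier and Varga [6] for SSOR. The closest linear result to ours follows from Young's theory [7] and the ellipse theorem conjectured by Uhl and Seifert [8] and proved by Kolchinsky, Ohga and Ito [9]. Together they give convergence of linear SOR for $0<\omega<2/(1+r\delta)$ on consistently ordered M-matrices in $\mathcal A(r,\delta)$.

The threshold (1.5) can be much smaller. For $\delta=0.1$ and $r=0.9999$, Zeng's bound, $\omega^*$ and the linear bound are about $1.00005$, $1.05$ and $1.82$, respectively.

Throughout, $0<\omega<2$, $\|\cdot\|$ is the Euclidean norm, and

$$\kappa=\omega-1,\qquad \eta=\frac{2-\omega}{\omega}=\frac{1-\kappa}{1+\kappa}.$$

Thus $\omega<\omega^*$ means $\eta>r\gamma$.

## §2. The Convergence of PSOR

Let $\varepsilon^n=x^n-x^*$. The first lemma tests the error equation with $\varepsilon^{n+1}-\kappa\varepsilon^n$. This is a multiplier of Zames–Falb type [10], as used for optimization algorithms in [11].

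**Lemma 2.1.** *Let $1\le\omega<2$, and define the symmetric matrix $K$ by*

$$K_{ij}=\tfrac12\max\{|b_{ij}+b_{ji}|,\ |b_{ij}-b_{ji}|/\eta\}.$$

*If $\rho(K)<1$, there are $C$ and $q<1$, depending only on $B$ and $\omega$, such that for all $f,c,x^0$*

$$\|\varepsilon^n\|\le Cq^n\|\varepsilon^0\|. \tag{2.1}$$

*Proof.* Let $\mu^{n+1}\ge0$ be the amount added by the projection in (1.2), and put $\mu^*=\omega D^{-1}(Ax^*-f)\ge0$. Then

$$\varepsilon^{n+1}+\kappa\varepsilon^n-\omega(L\varepsilon^{n+1}+U\varepsilon^n)=\mu^{n+1}-\mu^*. \tag{2.2}$$

For $n\ge1$, complementarity gives $(\mu^*,\varepsilon^n)\ge0$, and $(\mu^n,x^n-y)\le0$ for every $y\ge c$. Set

$$Q(v,v')=(v'+\kappa v-\omega Lv'-\omega Uv,\ v'-\kappa v).$$

Since $\kappa x^n+(1-\kappa)x^*\ge c$ for $n\ge1$, we have $(\mu^{n+1},\varepsilon^{n+1}-\kappa\varepsilon^n)\le0$. Hence

$$\sum_{n=1}^{m-1}Q(\varepsilon^n,\varepsilon^{n+1})\le\sum_{n=1}^{m-1}(\mu^*,\kappa\varepsilon^n-\varepsilon^{n+1})\le(\mu^*,\varepsilon^1). \tag{2.3}$$

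Put $v^n=\varepsilon^n$ for $1\le n\le m$ and $v^{n+1}=\kappa v^n$ for $n\ge m$. This sequence is square summable. As $Q(v,\kappa v)=0$, the left side of (2.3) equals $\sum_{n\ge1}Q(v^n,v^{n+1})$, which is

$$(1-\kappa^2)\sum_{n\ge1}\|v^n\|^2-\omega\Sigma-\|v^1\|^2+\omega(Lv^1,v^1),$$

where

$$\Sigma=\sum_{n\ge1}\big[((L-\kappa U^T)v^n,v^n)+((U-\kappa L^T)v^n,v^{n+1})\big].$$

The two matrices in $\Sigma$ are the triangular parts of $B-\kappa B^T$. Let $\xi_i=(\sum_n|v_i^n|^2)^{1/2}$. The Cauchy–Schwarz inequality and the identity

$$|b_{ij}-\kappa b_{ji}|+|b_{ji}-\kappa b_{ij}|=2(1-\kappa)K_{ij}$$

give $\Sigma\le(1-\kappa)\xi^TK\xi$. Since $\omega(1-\kappa)=1-\kappa^2$, we obtain

$$(1-\kappa^2)(1-\rho(K))\sum_{n=1}^m\|\varepsilon^n\|^2\le(1+\omega\|L\|)\|\varepsilon^1\|^2+(\mu^*,\varepsilon^1).$$

By (1.2), $|\varepsilon^1|\le(I-\omega|L|)^{-1}(\kappa I+\omega|U|)|\varepsilon^0|$. Together with (2.2), this gives

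$$(\mu^*,\varepsilon^1)\le(\mu^*-\mu^1,\varepsilon^1)\le C\|\varepsilon^0\|^2.$$

Therefore $\sum_{n\ge0}\|\varepsilon^n\|^2\le C_0\|\varepsilon^0\|^2$, with $C_0>1$ depending only on $B$ and $\omega$.

Restarting at $x^n$, we see that the tails $R_n=\sum_{m\ge n}\|\varepsilon^m\|^2$ satisfy $R_n\le C_0(R_n-R_{n+1})$. So $R_{n+1}\le(1-1/C_0)R_n$, and (2.1) follows. ∎

A substitution $x=Zy$ with $Z$ positive diagonal turns PSOR into PSOR with Jacobi matrix $Z^{-1}BZ$. We choose $Z$ between the scaling supplied by (1.4) and the usual Perron scaling, which is used for spectral ellipses in [12].

**Lemma 2.2.** *Let $A\in\mathcal A(r,\delta)$ and $t\in[0,1]$. There is a positive diagonal $Z$ for which the matrix $K$ formed from $Z^{-1}BZ$ satisfies*

$$\rho(K)\le r\max\{F(t),G(t)/\eta\}.$$

*Proof.* By (1.4), $b_{ij}$ and $b_{ji}$ both vanish or have the same sign. Treating connected components separately, we may assume that $|B|$ is irreducible.

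For $Z=\operatorname{diag}(e^{\zeta_i})$, the nonzero entries of $|Z^{-1}BZ|$ are $g_{ij}e^{s_{ij}(\zeta)}$, where

$$g_{ij}=\sqrt{b_{ij}b_{ji}},\qquad s_{ij}(\zeta)=\tfrac12\ln(b_{ij}/b_{ji})+\zeta_j-\zeta_i=-s_{ji}(\zeta).$$

Consequently $K_{ij}=g_{ij}\max\{\cosh s_{ij},\ \eta^{-1}\sinh|s_{ij}|\}$.

For $\zeta_i^0=-\frac12\ln(w_ia_{ii})$, condition (1.4) says that $|s_{ij}(\zeta^0)|\le\alpha$. Next let $u,v$ be right and left Perron vectors of $|B|$, and put $\zeta^1_i=\frac12\ln(u_i/v_i)$. In this scaling $(\sqrt{u_iv_i})_i$ is both a right and a left Perron vector. Hence the symmetric part $(g_{ij}\cosh s_{ij}(\zeta^1))$ has spectral radius $\rho(|B|)\le r$.

Take $\zeta=t\zeta^1+(1-t)\zeta^0$. Then $|s_{ij}(\zeta)|\le t|s_{ij}(\zeta^1)|+(1-t)\alpha$, so

$$K_{ij}\le\max\{F(t),G(t)/\eta\}\,g_{ij}\cosh s_{ij}(\zeta^1).$$

The claim follows from the monotonicity of the Perron root. ∎

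**Theorem 2.1.** *If $A\in\mathcal A(r,\delta)$ and $0<\omega<\omega^*$, then PSOR satisfies (2.1) for all $f,c,x^0$ and every fixed ordering of the unknowns.*

*Proof.* For $\omega\le1$ this is [1, Theorem 2.2], after a diagonal scaling that makes $A$ strictly diagonally dominant.

For $\omega>1$, choose $t$ with $rF(t)\le1$ and $rG(t)<\eta$. By convexity and $rF(1)<1$, moving $t$ slightly towards 1 makes both inequalities strict. Lemmas 2.2 and 2.1 now apply. ∎

**Corollary 2.1.** *Let $A$ be positive definite with nonpositive off-diagonal entries, and let (1.4) hold with all $w_i=1$. Then PSOR converges for $0<\omega\le2/(1+\delta)$.*

*Proof.* $A$ is a nonsingular M-matrix, which settles $\omega\le1$. For $\omega>1$ use the scaling $\zeta^0$. Since $\eta\ge\delta$, it gives $K=I-\frac12D^{-1/2}(A+A^T)D^{-1/2}$. This matrix is nonnegative and its largest eigenvalue is less than 1, so Lemma 2.1 applies. ∎

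**Theorem 2.2.** *We have $2/(1+r)<\omega^*\le2/(1+r\delta)$. Equality holds on the right exactly when $r\le r_c:=1/F(\delta^2)$, and $r_c<1$. For fixed $\delta$ and $r\to1$,*

$$\omega^*-1\sim\frac{1-r}{4M}\ln\frac1{1-r},\qquad M=\max_{0\le s\le\alpha}(\alpha-s)\tanh s. \tag{2.4}$$

*Proof.* Taking $s=\alpha$ shows that $G(t)\ge\delta$. Equality requires the $s$-derivative of the quotient to vanish at $\alpha$, which forces $t=\delta^2$. For this $t$, convexity of $\sinh^2$ gives

$$\sinh^2(ts+(1-t)\alpha)\le\delta^2\sinh^2s+(1-\delta^2)\sinh^2\alpha=\delta^2\cosh^2s.$$

So $G(\delta^2)=\delta$, and $\gamma=\delta$ exactly when $rF(\delta^2)\le1$.

Write $t=1-u$. The supremum defining $F$ may be restricted to $s\le\alpha$, and Taylor's formula for $\ln\cosh$ gives

$$Mu\le\ln F(1-u)\le Mu+\alpha^2u^2/2.$$

Thus $r_c<1$. Also, the admissible $u$ in (1.5) form an interval $[0,u_r]$ with $u_r>0$ and $u_r\sim(1-r)/M$.

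The logarithm of the quotient defining $G(1-u)$ is

$$u\alpha-us-\ln(1+e^{-2s})+\ln\big(1-e^{-2s+2u(s-\alpha)}\big).$$

For an upper bound, drop the last term and use

$$us+\ln(1+e^{-2s})\ge us+\tfrac12e^{-2s}\ge\tfrac u2\ln\tfrac1u.$$

For a lower bound, take $s=\frac12\ln\frac1u$. Together these give

$$\ln G(1-u)=-\tfrac u2\ln\tfrac1u+O(u)\qquad(u\to0).$$

Hence $\gamma<1$ for every $r<1$, and $1-\gamma\sim\frac12u_r\ln(1/u_r)$ as $r\to1$. Since $\omega^*-1=(1-r\gamma)/(1+r\gamma)$, we obtain (2.4). ∎

## §3. The Nonconvergence of PSOR

Let $N\ge8$ be divisible by 4, and order the grid $\{1,\dots,N/2-1\}\times\{1,2,3\}$ lexicographically. Its $N$ outer nodes form a ring, which we orient. The other nodes are called inner.

A *ring matrix* is a matrix $A=I-B$ with $B\ge0$ and $b_{ij}>0$ exactly when $i,j$ are consecutive on the ring. The row of $B$ at a ring node has a *backward* entry, in the column of its predecessor, and a *forward* entry, in that of its successor. At inner nodes we take $c_i=0$, any $f_i\le0$, and all iterates equal to zero.

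Let $\Pi$ be the product of the backward entries divided by the product of the forward entries. Suppose that

$$\text{all row sums of }B\text{ are at most }r,\qquad|\ln\Pi|\le2N\alpha. \tag{3.1}$$

Then $A$ is a strictly diagonally dominant five-point M-matrix in $\mathcal A(r,\delta)$. Indeed, the recursion $w_{m+1}b_{m+1,m}=\Pi^{1/N}w_mb_{m,m+1}$ along the ring closes up and gives weights satisfying (1.4).

Our main example has two long arcs, each of which transmits a different frequency best. A linear iteration must carry a single frequency around the whole ring. A brief contact with the obstacle emits all frequencies, so PSOR can use the best one on each arc. We first construct a periodic signal and then fit the obstacle to it. Fitting a nonlinearity to a periodic signal is a known method in absolute stability theory [13].

**Lemma 3.1.** *Let $A$ be a ring matrix, and let $d(i)$ be the sum of the coordinates of node $i$. If*

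$$X(n+1)=\max\{c,\ -\kappa X(n-1)+\omega(BX(n)+f)\}\qquad(n\in\mathbb Z), \tag{3.2}$$

*then $x_i^n=X_i(2n+d(i))$ is a PSOR sequence.*

*Proof.* Evaluate component $i$ of (3.2) at time $2n+d(i)+1$. A neighbour $j<i$ has $d(j)=d(i)-1$ and contributes $x_j^{n+1}$. A neighbour $j>i$ has $d(j)=d(i)+1$ and contributes $x_j^n$. ∎

For $s\ge0$ define

$$k_1(s)=\operatorname{arcosh}\frac{\cosh s}{r},\qquad k_2(s)=\operatorname{arsinh}\frac{\eta\cosh s}{r}.$$

Both derivatives have the form $\sinh s/\sqrt{\sinh^2s+a}$ with $a>0$. Hence both functions are increasing and convex.

**Lemma 3.2.** *Let $r\delta<\eta<r\gamma$. There are $s_1,s_2,\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$ and*

$$\theta_1k_1(s_1)+\theta_2k_2(s_2)<\theta_1s_1+\theta_2s_2<\alpha. \tag{3.3}$$

*Any such numbers satisfy $k_1(s_1)<k_2(s_1)$ and $k_2(s_2)<k_1(s_2)$.*

*Proof.* Consider the convex hull of the points $(s-k_j(s),\ \alpha-k_j(s))$ with $s\ge0$ and $j=1,2$. If it missed the open positive quadrant, separation would give $t\in[0,1]$ such that

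$$ts+(1-t)\alpha\le k_j(s)\qquad(s\ge0,\ j=1,2).$$

This says that $rF(t)\le1$ and $rG(t)\le\eta$, contradicting $\eta<r\gamma$.

So some convex combination lies in that quadrant. By Jensen's inequality we may merge the points having the same $j$. With $\bar k=\sum\theta_jk_j(s_j)$ and $\bar s=\sum\theta_js_j$, we get $\bar k<\bar s$ and $\bar k<\alpha$. If $\bar s\ge\alpha$, reduce both $s_j$ by a common factor until $\bar s$ lies strictly between the old $\bar k$ and $\alpha$. This does not increase $\bar k$, so (3.3) holds. A small perturbation makes all four parameters positive.

On $[0,\alpha]$ we have $k_1(s)\ge s$, and also $k_2(s)\ge s$ because $\tanh s\le\delta<\eta/r$. If $k_1(s_1)\ge k_2(s_1)$, convexity would give $\bar k\ge k_2(\bar s)\ge\bar s$. If $k_2(s_2)\ge k_1(s_2)$, it would give $\bar k\ge k_1(\bar s)\ge\bar s$. Both contradict (3.3). ∎

Put

$$\lambda(\phi)=\frac{e^{\mathrm i\phi}+\kappa e^{-\mathrm i\phi}}{\omega}=\cos\phi+\mathrm i\eta\sin\phi.$$

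The number $\lambda(\phi)\cosh s/r$ never lies in $[-1,1]$. We may therefore define $k(s,\phi)$, modulo $2\pi\mathrm i$, by

$$\cosh k=\lambda(\phi)\cosh s/r,\qquad\operatorname{Re}k>0. \tag{3.4}$$

Frequencies are taken modulo $2\pi$, and $\Phi_T=\{2\pi m/T:1\le m<T\}$.

**Lemma 3.3.** *Let $r\delta<\eta<r\gamma$. There are parameters satisfying (3.3), an odd prime $T$, and $\phi_1,\phi_2\in\Phi_T$ with $\phi_1\ne\pm\phi_2$, such that the numbers $k(s_j,\phi_j)=\sigma_j+\mathrm i\psi_j$ satisfy:*

(a) *$\operatorname{Re}k(s_j,\phi)>\sigma_j$ for all $\phi\in\Phi_T\setminus\{\pm\phi_j\}$;*

(b) *$\theta_1(s_1-\sigma_1)+\theta_2(s_2-\sigma_2)>0$;*

(c) *$\psi_1/\pi$ and $\psi_2/\pi$ are irrational.*

*Proof.* With $k=\sigma+\mathrm i\psi$, equation (3.4) reads

$$\cosh\sigma\cos\psi=\cosh k_1(s)\cos\phi,\qquad\sinh\sigma\sin\psi=\sinh k_2(s)\sin\phi. \tag{3.5}$$

Eliminating $\psi$ gives

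$$\frac{\cosh^2k_1(s)}{\cosh^2\sigma}\cos^2\phi+\frac{\sinh^2k_2(s)}{\sinh^2\sigma}\sin^2\phi=1.$$

The left side decreases strictly in $\sigma$. So $\sigma$ is a continuous function of $\sin^2\phi\in[0,1]$, with end values $k_1(s)$ and $k_2(s)$. If two values of $\sin^2\phi$ gave the same $\sigma$, both fractions would equal 1, forcing $k_1(s)=k_2(s)$. By Lemma 3.2, this function is therefore strictly increasing for $s=s_1$ and strictly decreasing for $s=s_2$.

For a prime $T\ge5$, let $\phi_1$ minimize and $\phi_2$ maximize $\sin^2\phi$ on $\Phi_T$. Since $T$ is odd, $\sin^2\phi$ determines $\phi\in\Phi_T$ up to sign. This gives (a) and $\phi_1\ne\pm\phi_2$. As $T\to\infty$ we have $\sigma_j\to k_j(s_j)$, so (b) holds for large $T$. Fix such a $T$.

We have $\sin\phi_j\cos\phi_j\ne0$, and (3.5) gives $\tanh\sigma_j\tan\psi_j=\eta\tan\phi_j$. Thus $\psi_j$ determines $\sigma_j$, and then $s_j$. Only countably many values of $s_j$ violate (c). A small perturbation avoids them and preserves (3.3), (a) and (b). ∎

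**Theorem 3.1.** *For every $\omega\in(\omega^*,2)$ there are a ring matrix satisfying (3.1) and vectors $f$, $c$, $x^0\ge c$ for which the PSOR sequence is periodic and nonconstant.*

*Proof.* Suppose first that $\eta\le r\delta$. Take $N=8$, backward entries $\eta(1+\delta)/(2\delta)$ and forward entries $\eta(1-\delta)/(2\delta)$. Then (3.1) holds. Number the ring by $m=0,\dots,7$, starting at $(1,1)$. With $f=0$ and $c=-2$ on the ring, $X_m(n)=\cos\frac\pi2(n-m)$ solves (3.2). Lemma 3.1 gives $x^n=(-1)^nx^0\ne0$.

Now let $r\delta<\eta<r\gamma$, and fix the parameters of Lemma 3.3. Write $j'=3-j$.

*Step 1. The matrix.* In cyclic order, the ring consists of a node $P_1$, an arc of $l_1$ nodes, a node $P_2$, and an arc of $l_2$ nodes. On arc $j$ the backward and forward entries are

$$\frac{re^{s_j}}{2\cosh s_j}\quad\text{and}\quad\frac{re^{-s_j}}{2\cosh s_j}.$$

At $P_1$ and $P_2$ both entries equal a number $\tau>0$, specified below. Define

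$$E_j=\big(1-e^{-2k(s_j,\phi_j)}\big)\,e^{\mathrm i\phi_j}/\lambda(\phi_j)^2\ne0.$$

For a parameter $\ell\to\infty$, choose the lengths so that

$$l_j\equiv1\pmod4,\qquad l_j=\theta_j\ell+o(\ell),\qquad E_je^{-\mathrm i\psi_jl_j}\to-|E_j|. \tag{3.6}$$

This is possible by (c): any $\lfloor\sqrt\ell\rfloor$ consecutive points of an orbit of the rotation by $4\psi_j$ are $o(1)$-dense in the circle. Note that $N=l_1+l_2+2$ is divisible by 4.

With a constant $R>0$, to be fixed independently of $\ell$, put

$$\Gamma_j=e^{(s_j-\sigma_j)l_j},\qquad\beta_j=\Gamma_j^{-1/2},\qquad\tau=R(\Gamma_1\Gamma_2)^{-1/2}.$$

By (b), $\Gamma_1\Gamma_2\to\infty$, so $\tau\to0$. Moreover $\ln\Pi=2(s_1l_1+s_2l_2)$. By (3.3), condition (3.1) holds for large $\ell$.

*Step 2. A periodically forced linear problem.* Let $\beta$ be the vector with entries $\beta_j$ at $P_j$ and zero elsewhere. Let $\Delta(n)=1$ if $T$ divides $n$, and $\Delta(n)=0$ otherwise. We seek a $T$-periodic solution of

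$$\omega^{-1}\big(X(n+1)+\kappa X(n-1)\big)-BX(n)=\big(T\Delta(n+1)-1\big)\beta. \tag{3.7}$$

For $X(n)=\sum_{\phi\in\Phi_T}\hat X(\phi)e^{\mathrm in\phi}$, this becomes

$$(\lambda(\phi)I-B)\hat X(\phi)=e^{\mathrm i\phi}\beta\qquad(\phi\in\Phi_T). \tag{3.8}$$

Consider an arc with parameters $s,l$, and put $k=k(s,\phi)$. Given values $V$ at the preceding junction and $V'$ at the following junction, the equations on the arc have the unique solution

$$\hat X_m=e^{sm}\,\frac{V\sinh((l+1-m)k)+e^{-s(l+1)}V'\sinh(mk)}{\sinh((l+1)k)},\qquad1\le m\le l.$$

In particular, as $l\to\infty$,

$$\hat X_1=O(1)V+e^{-sl}SV',\qquad\hat X_l=e^{sl}SV+O(1)V',$$

where

$$S=\frac{\sinh k}{\sinh((l+1)k)}=(1-e^{-2k})e^{-kl}(1+o(1)).$$

Denote this quantity on arc $j$ by $S_j$, and write $\hat X_{P_j}=\beta_jY_j$. Since $\tau\beta_j/\beta_{j'}=R/\Gamma_j$, the two remaining equations of (3.8) are

$$(\lambda(\phi)+O(\tau))Y_{j'}-H_jY_j=e^{\mathrm i\phi}\qquad(j=1,2), \tag{3.9}$$

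where

$$H_j=Re^{\sigma_jl_j}S_j+R\,\Gamma_j^{-1}e^{-s_{j'}l_{j'}}S_{j'}.$$

*Step 3. The limit of long arcs.* The second term of $H_j$ is $O(1/(\Gamma_1\Gamma_2))$ and tends to zero. By (a), the first term tends to zero unless $\phi=\pm\phi_j$. At these two frequencies, (3.6) and complex conjugation give

$$H_je^{\mathrm i\phi}/\lambda(\phi)^2\to-R|E_j|.$$

Since $\phi_1\ne\pm\phi_2$, we have $H_1H_2\to0$ at every frequency. As $\lambda(\phi)\ne0$, the system (3.9) is uniquely solvable for large $\ell$, and

$$Y_{j'}(\phi)\to\frac{e^{\mathrm i\phi}}{\lambda(\phi)}-\begin{cases}R|E_j|,&\phi=\pm\phi_j,\\0,&\text{otherwise.}\end{cases}$$

By uniqueness, $\hat X(-\phi)$ is the conjugate of $\hat X(\phi)$, so $X$ is real. Summing over $\phi$ gives

$$\frac{X_{P_{j'}}(n)}{\beta_{j'}}\to\chi(n)-2R|E_j|\cos(n\phi_j),\qquad\chi(n)=\sum_{\phi\in\Phi_T}\frac{e^{\mathrm i(n+1)\phi}}{\lambda(\phi)}. \tag{3.10}$$

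Neither $\chi$ nor $E_j$ depends on $R$ or $\ell$. Since $T$ is prime, $\cos(n\phi_j)<1$ unless $T$ divides $n$. Fix $R$ so large that both limits in (3.10) have their unique minimum modulo $T$ at $n=0$. Then fix $\ell$ so large that (3.1) holds and $X_{P_1}$, $X_{P_2}$ have the same property.

*Step 4. The obstacle.* Put $f=-\beta$ and $c_{P_j}=X_{P_j}(0)$. At the other ring nodes put $c_i=\min_nX_i(n)-1$. Then $X(n)\ge c$ for all $n$, and (3.7) reads

$$X(n+1)=-\kappa X(n-1)+\omega(BX(n)+f)+\omega T\Delta(n+1)\beta.$$

The last term is nonnegative, and its $i$th component is positive only when $X_i(n+1)=c_i$. Hence (3.2) holds. Lemma 3.1 gives a $T$-periodic PSOR sequence, which is nonconstant because $X_{P_1}$ is nonconstant and $T$ is odd. ∎

By Theorem 2.2, the interval in the next statement is nonempty exactly when $r>r_c$.

**Corollary 3.1.** *If $\omega^*<\omega<2/(1+r\delta)$, then linear SOR with this $\omega$ converges for the matrix of Theorem 3.1 and for each of its principal submatrices.*

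*Proof.* We use the ellipse theorem of [9] in the case of unit exit rates. Let $Q$ be an irreducible stochastic matrix with zero diagonal and symmetric zero pattern. Suppose that on every cycle, of length $n$ say, the product of the ratios $q_{ij}/q_{ji}$ is at most $e^{2n\alpha}$. Then the spectrum of $Q$ lies in $\{x+\mathrm iy:x^2+y^2/\delta^2\le1\}$.

Each nonzero irreducible block of a principal submatrix of $B$ is diagonally similar to $r'Q$, with $r'\le r$ and $Q$ as above. Its eigenvalues therefore lie in the filled ellipse with semi-axes $r$ and $r\delta$.

All principal submatrices are consistently ordered. By Young's relation [7], a nonzero SOR eigenvalue $z^2$ yields a Jacobi eigenvalue $(z+\kappa/z)/\omega$. If $|z|\ge1$, this number lies on the ellipse with semi-axes

$$\frac{|z|+\kappa/|z|}{\omega}\ge1>r,\qquad\frac{|z|-\kappa/|z|}{\omega}\ge\eta>r\delta,$$

which is impossible. ∎

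Thus the failure of PSOR cannot be detected by analysing the iteration on any fixed contact set.

## §4. The Convergence Range of TWG

**Lemma 4.1** (cf. [1, Lemma 3.3]). *Let $A$ be positive definite. The coarse correction at $x$ satisfies $\|y\|\le C\|x-x^*\|$, where $C$ depends only on $A$ and $I_H^h$.*

*Proof.* At $x=x^*$ we have $f_H\le0$ and $c_H\le0$. If $f_{H,k}<0$, then some $i$ with $p_{ik}>0$ is a contact node, so $c_{H,k}=0$. Thus $y=0$ at $x^*$.

In general, $y-c_H$ solves the problem with zero obstacle and right side $f_H-A_Hc_H$. Since $A_H$ is positive definite, this solution is Lipschitz in the right side. Finally, $f_H$ and $c_H$ are Lipschitz in $x$, with constants independent of $f$ and $c$. ∎

**Theorem 4.1.** (a) *Let $A\in\mathcal A(r,\delta)$ be positive definite and $0<\omega<\omega^*$. There is $\nu_0=\nu_0(A,I_H^h,\omega)$ such that TWG converges to $x^*$ for all $f,c,x^0$ whenever $\nu\ge\nu_0$.*

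(b) *Let $\omega^*<\omega<2$. There is a positive definite, strictly diagonally dominant five-point M-matrix in $\mathcal A(r,\delta)$ with the following property. For injection, linear or bilinear interpolation from the nodes with even coordinates, there are $f,c,x^0$ such that TWG fails to converge to $x^*$ for every choice of $\nu_1,\nu_2$.*

*Proof.* (a) By Theorem 2.1 and Lemma 4.1, a cycle multiplies the norm of the error by at most $C'q^{\nu}$, where $C'$ and $q<1$ do not depend on $f,c,x^0$.

(b) Take the example of Theorem 3.1, and put $v=A^{-T}(1,\dots,1)^T>0$. Multiply row $i$ of $A$ and $f$ by $v_i$. This does not change PSOR. The new matrix is strictly diagonally dominant by both rows and columns, so it is positive definite.

Since $N/2-1$ is odd, every coarse node is an inner node. On the periodic orbit we have $x\ge c$, with equality at the inner nodes, so $c_H=0$. Take $f_i$ sufficiently negative at the inner nodes. This leaves the orbit unchanged and makes $f_H\le0$ at each of its finitely many points. The coarse correction then vanishes on the orbit. Hence the TWG iterates stay on a finite set that does not contain the fixed point $x^*$. ∎

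**Remark.** The threshold concerns convergence from every starting vector, over matrices of every order. We do not claim that the cycles are attracting, and we do not decide the endpoint $\omega=\omega^*$ when $r>r_c$. In Theorem 4.1(b), the row scaling that gives positive definiteness need not be the one in (1.4). Corollary 2.1 shows that, for M-matrices, the range extends at least to $2/(1+\delta)$ when a single scaling gives both.
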